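# The Cost of Learning in Causal Stealth Attacks: A $(\log n)^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental cost of learning is determined for stealth attacks on linear Gaussian state estimation with an unknown state covariance matrix. The attacker holds $K$ training samples, reads the measurements causally, and may rewrite all of them during $n$ steps. The system is fixed, the covariance lies in a known compact set, and $L=\log\frac{n}{K+1}\to\infty$. Suppose that the total Kullback-Leibler divergence available to the detector is at most a constant $\delta>0$. Then the minimax information that the operator acquires about the states is asymptotic to $(\Lambda L)^{3/2}/(\pi^2\sqrt{2\delta})$, where $\Lambda$ is an explicit function of the signal-to-noise ratios. The minimax sum of information and divergence grows as $L$, and its constant is also obtained. Both converses hold for every causal attack. For finitely quantized measurements, the order $(\log n)^{3/2}$ is shown to be achievable without Gaussianity or linearity, provided that states and measurements have maximal correlation below one.

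**Keywords:** stealth attacks, data injection attacks, universal simulation, Wishart matrices, information theory

## 1. Introduction

Data injection attacks [1] corrupt the measurements from which the state of a power system is estimated. In [2, 3] the damage is measured by the mutual information $\mathsf I$ that the operator retains, and the risk of detection by a Kullback-Leibler (KL) divergence $\mathsf D$. The optimal attack depends on the state covariance, and Sun, Esnaola, Tulino and Poor [4] ask how much training data is needed to replace that knowledge. They bound the average cost of the attack built from a sample covariance matrix. Large-system results for this and related constructions appear in [5, 6]. These works evaluate particular learning rules. Moreover, the attack in [4] is independent of the current measurements, so $\mathsf I+\mathsf D$ grows linearly with its duration even under perfect knowledge.

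Attackers that read the signals they replace are common in control, where KL stealth is studied in [7] and learning in [8]. In the model of [4], such an attacker with perfect knowledge achieves $\mathsf I=\mathsf D=0$ by reporting an independent simulation. Its whole cost is therefore the cost of learning. In this paper we determine that cost over all causal attacks, for a fixed Gaussian system and $L=\log\frac n{K+1}\to\infty$. The minimax value of $\mathsf I+\lambda\mathsf D$ is an explicit multiple of $L$ (Theorem 1). Under a fixed constraint $\mathsf D\le\delta$, the minimax information is

$$
(1+o(1))\,\frac{L^{3/2}}{\pi^2\sqrt{2\delta}}\Big(\sum_{i\le j}\arcsin^{4/3}(r_ir_j)\Big)^{3/2},
$$

where the $r_i$ are the canonical correlations between states and measurements at the least favorable covariance (Theorem 2). Theorem 3 gives an upper bound of the same order for quantized measurements with maximal correlation below one.

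The closest information-theoretic work is universal simulation [9, 10]. It requires the output law to be exact and measures the information between output and input. Here the law may be approximate, and the information concerns a hidden state. At high signal-to-noise ratio (SNR) and $\lambda=1$, the constant in Theorem 1 tends to Rissanen's $\frac12$ per parameter [11]. We borrow the rescaling of sufficient statistics and the shuffling of real with synthetic samples from sample amplification [12]. The converse combines a van Trees integration by parts [13] with a Poisson integral constraint of the kind used in feedback design [14].

## 2. System Model

### 2.1. State Estimation and Causal Attacks

The measurements are

$$
Y_t=\mathbf HX_t+Z_t,\qquad t=1,\dots,n,
$$

where $\mathbf H\in\mathbb R^{M\times N}$ has rank $N$, and the vectors $X_t\sim\mathcal N(0,\Sigma)$ and $Z_t\sim\mathcal N(0,\sigma^2\mathbf I)$ are all independent. The attacker knows $\mathbf H$, $\sigma^2>0$, $n$, and a set $\mathcal C$ containing $\Sigma$. This set consists of positive definite matrices, is compact, and is the closure of its interior. The attacker also holds $K\ge0$ further independent state realizations.

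A *causal attack* reports $Y_{A,t}=Y_t+A_t$, where $A_t$ is any function of $Y_1,\dots,Y_t$, the training data, and private randomness.

### 2.2. Information-Theoretic Performance

With superscripts denoting whole sequences and logarithms natural, let

$$
\mathsf I=I(X^n;Y_A^n),\qquad \mathsf D=D(P_{Y_A^n}\|P_{Y^n}).
$$

The sum $\mathsf I+\mathsf D$ is the effective secrecy [15] used in [4], taken over the full horizon. If $\mathsf D\le\delta$, Pinsker's inequality limits the detection probability of every test to its false alarm probability plus $\sqrt{\delta/2}$. This holds even when the operator knows $\Sigma$ and the attack rule. Define

$$
\mathsf F^\star_\lambda=\inf\ \sup_{\Sigma\in\mathcal C}(\mathsf I+\lambda\mathsf D),\qquad
\mathsf I^\star_\delta=\inf\Big\{\sup_{\Sigma\in\mathcal C}\mathsf I:\ \sup_{\Sigma\in\mathcal C}\mathsf D\le\delta\Big\},
$$

where the infima run over causal attacks.

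Limits are taken as $L\to\infty$ with $\mathbf H,\sigma,\mathcal C$ fixed. They are uniform in $K$. The letter $c$ denotes constants that do not depend on $n$, $K$ or $\Sigma$.

### 2.3. Modes of the Sample Covariance

The part of $Y_t$ orthogonal to the range of $\mathbf H$ is independent noise. Forwarding it costs nothing, and deleting that part of the output cannot increase $\mathsf I$ or $\mathsf D$. After a change of coordinates we may therefore assume

$$
Y_t=X_t+Z_t\in\mathbb R^N,\qquad Z_t\sim\mathcal N(0,\mathbf I),\qquad C=\mathbf I+\Sigma .
$$

The eigenvalues $\mu_i$ of the new $\Sigma$ are the nonzero eigenvalues of the original $\sigma^{-2}\mathbf H\Sigma\mathbf H^{\mathsf T}$.

Let $x_i$ be orthonormal eigenvectors of $\Sigma$, and let $r_i=\sqrt{\mu_i/(1+\mu_i)}$. A *mode* is a pair $k=(i,j)$ with $i\le j$. There are $d=N(N+1)/2$ modes. Let $B_k$ be $x_ix_j^{\mathsf T}+x_jx_i^{\mathsf T}$ scaled to unit Frobenius norm, and set

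$$
\rho_k=r_ir_j,\qquad \alpha_k=\arcsin\rho_k,\qquad \Lambda(\Sigma)=\sum_k\alpha_k^{4/3}.
$$

On $\mathcal C$, the $\rho_k$ are bounded away from $0$ and $1$.

For a block of $b$ measurements with sample covariance $S=b^{-1}\sum Y_tY_t^{\mathsf T}$, the *standardized* sample covariance is

$$
\xi=\sqrt{b/2}\;C^{-1/2}(S-C)C^{-1/2},\qquad \xi^k=\operatorname{tr}(B_k\xi).
$$

Define $\zeta$ in the same way from the states, with $\Sigma$ in place of $C$. As vectors in $\mathbb R^d$, both have mean zero and identity covariance. The $i$th whitened coordinates of $X_t$ and $Y_t$ have correlation $r_i$, which gives

$$
\mathbb E[\zeta^k\mid Y^n]=\rho_k\,\xi^k. \tag{1}
$$

By rotational invariance of the noise, the law of $\xi$ given the states depends only on $\zeta$.

## 3. Learning Attack Construction

The construction uses two operations.

- To *estimate* $\Sigma$ from $t$ measurements, subtract $\mathbf I$ from their sample covariance and take a nearest point of $\mathcal C$. The mean square error is at most $c/t$.
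- To *synthesize* a block of length $b$ from $S\succ0$, output the columns of $\sqrt b\,S^{1/2}O$, where $O$ is uniform among $N\times b$ matrices with orthonormal rows. For every $\Sigma$, this is the law of an unattacked block given that its sample covariance is $S$.

**Start-up (block 0).** If $K\ge L^{101}$, report the training states plus fresh noise for $b_0=K$ steps.

Otherwise, forward the first $\lceil L^{3/4}\rceil$ measurements. Continue with sub-blocks of lengths $n_1=\lceil L^{1/2}\rceil$ and $n_{i+1}=\lceil(1+L^{-1/2})n_i\rceil$ until the elapsed time $b_0$ exceeds $L^{101}$. In sub-block 1, report independent draws from the measurement law estimated from the forwarded data. Synthesize sub-block $i+1$ from the sample covariance of the true measurements in sub-block $i$.

In either case, let $S_0$ be the sample covariance of the first $b_0$ true measurements. Hats denote quantities computed from the resulting estimate $\hat\Sigma$, with modes sorted by $\hat\rho_k$.

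**Main phase.** A *filter* is a real polynomial $T$ with $T(0)=0$ and $|T|\le1$ on the unit circle. A *design* consists of a number $h>0$ and one filter $T_k$ per mode. The attacker selects a design as a function of $\hat\Sigma$. It then uses $m=\lceil(L+1)/h\rceil$ further blocks, of lengths

$$
b_j=\big\lceil b_0(e^h-1)e^{h(j-1)}\big\rceil .
$$

These cover the horizon. Discarding the outputs after time $n$ cannot increase $\mathsf I$ or $\mathsf D$.

Let $s_j=\sqrt{b_j}$, let $S_j$ be the true sample covariance of block $j$, and put

$$
\ell_k(S)=\operatorname{tr}(\hat B_k\hat C^{-1/2}S\hat C^{-1/2})/\sqrt2 .
$$

Fix a mode and omit its index. Let $\mathbf T$ be the $m\times m$ matrix whose $(j,i)$ entry is the coefficient of $z^{j-i}$ in $T$. It is a strictly lower triangular contraction. With $y_j=s_j\ell(S_j)$ and vectors indexed by $1,\dots,m$, compute

$$
w=\mathbf Ty+\nu,\qquad u=\mathbf Ts,\qquad \tau_j=b_0+\sum_{1\le i<j}u_i^2,
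$$

$$
v_j=w_j+\frac{s_j-u_j}{\tau_j}\Big(s_0y_0+\sum_{1\le i<j}u_iw_i\Big). \tag{2}
$$

Here $\nu\sim\mathcal N(0,\mathbf I-\mathbf T\mathbf T^{\mathsf T})$ is drawn independently for each mode.

Define $S_j'$ by $s_j\ell_k(S_j')=v_j^k$ for all $k$. Call it *admissible* if its eigenvalues lie in $[\frac12,\,2\max_{\mathcal C}\|C\|]$. If it is, synthesize block $j$ from $S_j'$. If not, report independent $\mathcal N(0,\mathbf I)$ vectors. The attack is causal because $S_j'$ uses only earlier blocks.

The filter suppresses the fast fluctuations of the sample covariances, and $\nu$ restores their variance. A causal filter also lags behind its input. The second term in (2) removes the resulting bias, and this correction is what the detector can see. The corresponding costs are

$$
\mathcal I_\rho(T)=-\tfrac12\big\langle\log(1-\rho^2|T(e^{\mathrm i\omega})|^2)\big\rangle,
$$

$$
\mathcal D=\frac12\sum_{j=1}^m\frac{(s_j-u_j)^2}{\tau_j},\qquad
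\mathcal E=\sum_{j=1}^m\frac{(s_j-u_j)^2\,b_0}{\tau_j^2},
$$

where $\langle\cdot\rangle$ is the average over $\omega\in[-\pi,\pi]$.

## 4. Optimal Attack Performance

### 4.1. Auxiliary Results

**Lemma 1.** *Let $f_b$ be the density of the standardized sample covariance of $b$ Gaussian vectors of fixed dimension $p$, and let $\varphi$ be the standard normal density. For large $b$:*

1. *$|\log(f_b/\varphi)(v)|\le cb^{-1/5}$ whenever $|v|\le b^{1/10}$.*
2. *$D(f_b\|\varphi)\le cb^{-1/5}$.*
3. *The law of the sample covariance of $b$ vectors has divergence at most $c(b'/b-1)^2$ from that of $b'\ge b$ vectors.*

*Proof.* The Wishart density shows that $f_b(v)$ is proportional, on its support, to

$$
\det\big(\mathbf I+\sqrt{2/b}\,v\big)^{(b-p-1)/2}\exp\big(-\sqrt{b/2}\operatorname{tr}v\big).
$$

On the stated ball, the logarithm of this expression is $-|v|^2/2+O(b^{-1/5})$. By Bernstein's inequality, $f_b$ gives mass at most $ce^{-R/c}$ to $\{|v|>R\}$. This fixes the normalizing constant and proves 1.

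The inequality $\log x\le x-1$ shows that the displayed expression is bounded by a constant everywhere. Hence $\log(f_b/\varphi)\le c+|v|^2/2$, and 2 follows from 1 and the tail bound.

For 3, the sample covariance laws form an exponential family in $b$. The second derivative of its log-partition function is

$$
\frac14\sum_{i=0}^{p-1}\psi'\Big(\frac{b-i}2\Big)-\frac p{2b}=O(b^{-2}),
$$

where $\psi$ is the digamma function. Taylor's formula completes the proof. ∎

Suppose that $(U,W)$ has divergence $\Delta$ from the Gaussian pair $(\tilde U,\tilde W)$ with the same first two moments. Gaussian log-densities have equal expectations under the two laws. Writing $\mathsf h$ for differential entropy, we obtain

$$
I(U;W)\le I(\tilde U;\tilde W)+\Delta,\qquad \mathsf h(W)\ge \mathsf h(\tilde W)-\Delta. \tag{3}
$$

The pair $(\zeta,\xi)$ is a linear function of a standardized sample covariance in dimension $2N$. For this pair, Lemma 1 gives $\Delta\le cb^{-1/5}$. In particular, the sample covariance of a long block carries at most $c$ nats about the states.

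Let $\mathbf e=m^{-1/2}(e^{-\mathrm ij\omega})_{j=1}^m$, so that $m\langle\mathbf e\mathbf e^*\rangle=\mathbf I$. For even continuous $f$ with $0\le f<1$, let $\mathbf Q(f)=m\langle f\mathbf e\mathbf e^*\rangle$ be its Toeplitz matrix. Jensen's inequality in an eigenbasis gives the classical bounds

$$
\log\det(\mathbf I-\mathbf Q(f))\ge m\langle\log(1-f)\rangle,\qquad
\log\det\mathbf P\le m\langle\log \mathbf e^*\mathbf P\mathbf e\rangle \tag{4}
$$

for $\mathbf P\succ0$. We denote the Poisson kernel by $P_r(\omega)=(1-r^2)/|1-re^{\mathrm i\omega}|^2$.

**Lemma 2.** *Let $g:[-\pi,\pi]\to(0,1]$ be even and continuous. There is a sequence of filters along which $|T|^2\to g$ uniformly and*

$$
\log T(r)\to\log r+\tfrac12\langle P_r\log g\rangle,\qquad 0<r<1 .
$$

*If $g=1$ near $0$, the filters can also be chosen with $T(1)=1$ and*

$$
T'(1)\to1-\big\langle|1-e^{\mathrm i\omega}|^{-2}\log g\big\rangle .
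$$

*Proof.* Let $\tilde g$ be a Fejér mean of $g$. By the Fejér-Riesz theorem, $\tilde g=|U|^2$ for a real polynomial $U$ with $U(0)>0$ and no zeros in the closed unit disk. Take $T(z)=zU(z)$, and apply the Poisson formula to $\log|U|$.

For the second claim, use $\tilde g=1-|1-e^{\mathrm i\omega}|^2\tilde p$, where $\tilde p\ge0$ is a Fejér mean of the continuous function $(1-g)/|1-e^{\mathrm i\omega}|^2$. Eventually $\tilde g>0$. Divide the Poisson formula by $1-r$ and let $r\uparrow1$. Then let the order of the mean grow. Both limits are dominated. ∎

We next introduce the scalar problem that determines the constants. For $0<\rho<1$, $\beta>0$ and $x\in\mathbb R$, let

$$
g_\beta(x)=\min\Big\{1,\frac{\beta}{\rho^2(1+\beta+x^2)}\Big\}.
$$

Define $J=J(\beta)$ and $\kappa=\kappa(\beta)$ by

$$
J=-\frac1{8\pi}\int\log(1-\rho^2g_\beta)\,dx,\qquad
\log(1+\kappa)=-\frac1{2\pi}\int\frac{\log g_\beta}{1+x^2}\,dx .
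$$

The function $\kappa$ is positive, continuous and nonincreasing. Thus, for $\lambda>0$, the equation $\beta=4\lambda\kappa(1+\kappa)$ has a unique root. At that root, set

$$
F_\lambda(\rho)=J+\lambda\kappa^2/2 . \tag{5}
$$

This is continuous in $\rho$. Finally, let

$$
\Phi_\rho(q)=\min_{0<g\le1}\big[-\log(1-\rho^2g)-q\log g\big],\qquad
\Upsilon(q)=(1+q)\log(1+q)-q .
$$

**Lemma 3.** *Let $\beta$ be the root above, let $q=\beta/(1+x^2)$, and let $\alpha=\arcsin\rho$.*

1. *$F_\lambda(\rho)=\frac1{8\pi}\int\Phi_\rho(q)\,dx-\frac\lambda{8\pi}\int\Upsilon(q/\lambda)\,dx$. For fixed $\rho$ and $\lambda$ bounded away from zero, both terms are $O(F_\lambda(\rho))$.*
2. *As $\lambda\to\infty$, $\beta=O(\lambda^{2/3})$ and $F_\lambda(\rho)\sim\frac32\lambda^{1/3}(\alpha/\pi)^{4/3}$.*
3. *$F_1(\rho)=\rho^2/2$ if $\rho^2\ge3/4$.*

*Proof.* We use the elementary integrals

$$
\int\log\frac{a^2+x^2}{1+x^2}\,dx=2\pi(a-1),\qquad
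\int\frac{\log(a^2+x^2)}{1+x^2}\,dx=2\pi\log(1+a). \tag{6}
$$

The minimizer in $\Phi_\rho(q)$ is $g_\beta$. The first term in 1 therefore equals $J+\frac\beta4\log(1+\kappa)$. Since $1+\beta/\lambda=(1+2\kappa)^2$, (6) shows that the second equals $\frac\beta4\log(1+\kappa)-\lambda\kappa^2/2$. Also $\frac\beta4\log(1+\kappa)\le\lambda\kappa^2(1+\kappa)$, and $\kappa$ is bounded. This proves 1.

As $\beta\to\infty$, $g_\beta(\sqrt\beta\,y)$ tends to

$$
g_\infty(y)=\min\{1,\rho^{-2}(1+y^2)^{-1}\},
$$

which equals $1$ for $|y|\le\cot\alpha$. Integration by parts gives

$$
-\int\log(1-\rho^2g_\infty)\,dy=-\int\frac{\log g_\infty}{y^2}\,dy=4\int_{\cot\alpha}^\infty\frac{dy}{1+y^2}=4\alpha. \tag{7}
$$

By dominated convergence, $J\sim\alpha\sqrt\beta/(2\pi)$ and $\kappa\sim2\alpha/(\pi\sqrt\beta)$. At the root, therefore, $\lambda\kappa^3\to\alpha^2/\pi^2$ and $J\sim\lambda\kappa^2$. This proves 2.

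For 3, take $\beta=4\rho^2\ge3$, so that $g_\beta=4/(1+\beta+x^2)$. By (6), $1+2\kappa=\sqrt{1+\beta}$ and $J=\kappa/2$. Hence $\beta$ is the root, and $F_1=\beta/8$. ∎

### 4.2. Upper Bound

**Lemma 4.** *Suppose that every design the attacker may select has $h\ge1/L$ and $\sum_k\mathcal D_k\le cL$. Then, uniformly on $\mathcal C$,*

$$
\mathsf I\le\mathbb E\Big[m\sum_k\mathcal I_{\hat\rho_k}(T_k)\Big]+o(L),\qquad
\mathsf D\le\mathbb E\sum_k(\mathcal D_k+c\,\mathcal E_k)+o(1).
$$

*Proof.* **Start-up.** If the training data are used, block 0 has zero divergence. Its output together with $S_0$ carries at most $c$ nats about the states.

Otherwise there are $O(L^{1/2}\log L)$ sub-blocks. The first adds at most $cn_1/L^{3/4}$ to the divergence, and each later one adds at most $c/L$ by Lemma 1. The total is $o(1)$. The output and $S_0$ depend only on the forwarded measurements, the sub-block sample covariances, and private randomness. They carry $O(L^{3/4})$ nats about the states.

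By the chain rules and convexity of the divergence, it remains to bound the main phase conditionally on $S_0$.

**Gaussian comparison.** We have $m\le cL^2$ and $b_j\ge L^{100}$. The error $\epsilon=\|\hat\Sigma-\Sigma\|$ is bounded, and $\mathbb E\epsilon\le cL^{-50}$.

Write $y_j^k=s_j\ell_k(C)+(\Psi\xi_j)^k$. The linear map $\Psi$ changes the standardization from $C$ to $\hat C$, and its singular values lie between $e^{-c\epsilon}$ and $e^{c\epsilon}$. Let $V_j$ be $S_j'$ standardized at the true $C$, and put $W^k=\mathbf T_k(\Psi\xi)^k+\nu^k$. The terms containing $\ell_k(C)$ cancel exactly in (2), leaving

$$
(\Psi V_j)^k=W_j^k+\frac{s_j-u_j^k}{\tau_j^k}\Big(s_0(\Psi\xi_0)^k+\sum_{1\le i<j}u_i^kW_i^k\Big). \tag{8}
$$

Replace $(\zeta_j,\xi_j)_{j\ge1}$ by Gaussian pairs with the same covariance. By data processing, (3) applies to $(\zeta,W)$ with $\Delta\le cmL^{-20}$.

In the Gaussian model, the covariance operator of $\xi_j$ given $\zeta_j$ is $v\mapsto v-\Sigma C^{-1}v\,\Sigma C^{-1}$. It is uniformly positive definite and Lipschitz in $\Sigma$. Consequently, up to factors $e^{\pm c\epsilon}$ in the semidefinite order, $W$ has covariance $\mathbf I$, and its covariance given $\zeta$ is $\bigoplus_k(\mathbf I-\hat\rho_k^2\mathbf T_k\mathbf T_k^{\mathsf T})$.

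Since $\mathbf T_k\mathbf T_k^{\mathsf T}$ is dominated by the Toeplitz matrix of $|T_k|^2$, (3) and (4) give

$$
I(\zeta;W)\le m\sum_k\mathcal I_{\hat\rho_k}(T_k)+c\epsilon m+\Delta .
$$

The main-phase output is generated from $W$, so the bound on $\mathsf I$ follows.

The map $W\mapsto\Psi V$ in (8) preserves volume. Hence

$$
\mathsf h(V)\ge\tfrac{dm}2\log(2\pi e)-c\epsilon m-\Delta .
$$

Equation (8) also gives

$$
\mathbb E\big[|V|^2\mid S_0\big]\le e^{c\epsilon}\Big(dm+2\sum_k\mathcal D_k\Big)+c|\xi_0|^2\sum_k\mathcal E_k .
$$

Combining the two estimates,

$$
D(P_{V|S_0}\|\varphi^{\otimes m})\le\sum_k\big(\mathcal D_k+c|\xi_0|^2\mathcal E_k\big)+c\epsilon L^2+\Delta. \tag{9}
$$

The design depends on $\xi_0$. To average (9), and in the statement of the lemma, we therefore take $\mathcal E_k$ to be its supremum over the selectable designs. We then use $\mathbb E|\xi_0|^2=d$.

**Synthesis.** Let $\tilde P_j$ be the law of output block $j$ when $V_j\sim\varphi$, and let $P_j$ be its unattacked law. At a block with standardized sample covariance $v$,

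$$
\frac{d\tilde P_j}{dP_j}=\frac{\varphi(v)}{f_{b_j}(v)}\mathbf 1_{\rm admissible}+p_j\,\frac{d\mathcal N(0,\mathbf I)^{\otimes b_j}}{dP_j},\qquad p_j\le ce^{-b_j/c}.
$$

The last likelihood ratio is at most $(\det C)^{b_j/2}$, because $C\succeq\mathbf I$. It is also bounded by the maximized likelihood ratio, which is at most $e^{|v|^2}$ when $|v|\le b_j^{1/10}$. By Lemma 1 and the Wishart density, $\log(d\tilde P_j/dP_j)$ is thus at most $cb_j^{-1/5}$ on this ball, and at most $cb_j$ everywhere.

By data processing, the divergence of the output from $\prod_j\tilde P_j$ is bounded by (9). Changing the reference to $\prod_jP_j$ adds at most

$$
c\sum_j\Big(b_j^{-1/5}+b_j\,\mathbb P\big[|V_j|>b_j^{1/10}\mid S_0\big]\Big).
$$

Rosenthal's inequality applied to (8) gives $\mathbb E[|V_j|^{40}\mid S_0]\le cL^{20}(1+|\xi_0|^{40})$. By Markov's inequality, the last sum has expectation $o(1)$. ∎

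### 4.3. Lower Bound

**Lemma 5.** *Let $\mathcal O\subset\mathcal C$ be a closed ball on which $\Sigma$ has simple eigenvalues, and let $\underline\rho_k=\min_{\mathcal O}\rho_k$. Let $\lambda$ be a positive constant, or a positive constant times $L^{3/2}$. Uniformly over causal attacks,*

$$
\sup_{\mathcal O}\,(\mathsf I+\lambda\mathsf D)\ge(1-o(1))\,L\sum_kF_\lambda(\underline\rho_k).
$$

*Proof.* We may assume $\mathsf D\le L^2$ on $\mathcal O$, since otherwise the claim follows from Lemma 3. Choose the $B_k$ smoothly on $\mathcal O$. Give $\Sigma$ a fixed smooth prior supported in the interior of $\mathcal O$. Expectations include the prior unless $\Sigma$ is said to be fixed.

Set $h=L^{-4}$ and $r=e^{-h/2}$. Divide time into as many consecutive blocks of lengths

$$
b_j=s_j^2=\lceil(K+1)L^{100}e^{hj}\rceil
$$

as the horizon allows. Their number $m$ satisfies $mh=L-O(\log L)$.

Let $\zeta_j,\xi_j,V_j$ be the standardized sample covariances of the states, the measurements and the attack output in block $j$. Put $R=L^{10}/2$ and $\bar V_j=\chi(|V_j|/R)V_j$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

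Without attack, $\mathbb P[|V_j|>R]\le ce^{-R/c}$. Under attack, data processing for this event gives

$$
\mathbb P[|V_j|>R]\le c(\mathsf D+1)/R\le cL^{-8}. \tag{10}
$$

**Step 1: the output must follow the measurements.** Define the polynomial

$$
G_k(z)=\frac1m\sum_{i\le j}\mathbb E[\bar V_j^k\xi_i^k]\,z^{j-i}.
$$

Differentiate $\mathbb E[\bar V_j^k\mid\Sigma]$ along the vector field $\dot\Sigma=\sqrt2\,C^{1/2}B_kC^{1/2}$. The attack rule does not depend on $\Sigma$, so there are three contributions.

- Each measurement block $i\le j$ has score $s_i\xi_i^k$.
- The training data have a score of variance at most $cK$.
- With the output held fixed, $\bar V_j^k$ has derivative $-s_j+O(R)$ on $\{|V_j|\le R\}$, and $O(s_j)$ elsewhere.

Integration by parts against the prior shows that the total derivative has mean $O(R)$. Together with (10), this gives

$$
\sum_{i\le j}s_i\,\mathbb E[\bar V_j^k\xi_i^k]=s_j\big(1+O(L^{-8})\big)+O\big(R\sqrt{K+1}\big).
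$$

Divide by $s_j$ and average over $j$. Since $s_i/s_j=r^{j-i}(1+O(L^{-100}))$, we obtain $G_k(r)=1+O(L^{-8})$. Subharmonicity of $\log|G_k|$ now yields

$$
\big\langle P_r\log|G_k(e^{\mathrm i\omega})|^2\big\rangle\ge-cL^{-8}. \tag{11}
$$

**Step 2: information.** By causality, $\mathbb E[\bar V_j^k\xi_i^k]=0$ for $i>j$. Therefore

$$
G_k(e^{\mathrm i\omega})=\mathbb E\big[(\mathbf e^*\bar V^k)\,\overline{\mathbf e^*\xi^k}\,\big].
$$

Let $\gamma_k=\mathbb E|\mathbf e^*\bar V^k|^2$ and $g_k=|G_k|^2/\gamma_k\le1$. Let $g_{k,\Sigma}$ be the same ratio for fixed $\Sigma$, with $0/0=0$.

Fix $\Sigma$, and let $\mathbf P_k$ be the error second-moment matrix of the best linear estimator of $\zeta^k$ from $\bar V^k$. Lemma 1 and the Gaussian entropy bound give

$$
\mathsf I\ge\mathsf h(\zeta)-\sum_k\mathsf h(\zeta^k\mid\bar V^k)\ge-\frac12\sum_k\log\det\mathbf P_k-cmL^{-20}.
$$

The chain $X^n\to Y^n\to Y_A^n$ is Markov. By (1), estimating $\mathbf e^*\zeta^k$ from $\mathbf e^*\bar V^k$ alone shows that $\mathbf e^*\mathbf P_k\mathbf e\le1-\rho_k^2g_{k,\Sigma}$.

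Apply (4) and average over the prior. The Cauchy-Schwarz inequality gives $\mathbb Eg_{k,\Sigma}\ge g_k$, so Jensen's inequality yields

$$
\mathbb E\,\mathsf I\ge-\frac m2\sum_k\big\langle\log(1-\underline\rho_k^2g_k)\big\rangle-cL^{-15}. \tag{12}
$$

**Step 3: divergence.** Without attack, the $\bar V_j$ are independent. For every $t\in\mathbb R^d$,

$$
e^{t\cdot\bar V_j}\le e^{t\cdot V_j}\mathbf 1_{|V_j|\le2R}+\mathbf 1_{|V_j|>R}.
$$

By Lemma 1, the unattacked expectation of the right side is at most $(1+cL^{-20})e^{|t|^2/2}$.

Take even continuous functions $0\le\theta_k<1$. Multiply these bounds over $j$, and average over a centered Gaussian $(t_1,\dots,t_m)$ with covariance $\bigoplus_k\mathbf Q(\theta_k)$. The unattacked expectation of $\exp\big(\frac12\sum_k(\bar V^k)^{\mathsf T}\mathbf Q(\theta_k)\bar V^k\big)$ is then at most

$$
(1+cL^{-20})^m\prod_k\det(\mathbf I-\mathbf Q(\theta_k))^{-1/2}.
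$$

The Donsker-Varadhan inequality and (4) give

$$
\mathbb E\,\mathsf D\ge\frac m2\sum_k\big\langle\theta_k\gamma_k+\log(1-\theta_k)\big\rangle-cL^{-15}. \tag{13}
$$

**Step 4: combination.** Let $\beta_k$ be the root used in (5) for $\underline\rho_k$. Set

$$
q_k=\beta_k\frac{1-r}{1+r}P_r,\qquad \theta_k=\frac{q_k}{\lambda+q_k}.
$$

Applying $x\ge1+\log x$ to $x=\gamma_k/(1+q_k/\lambda)$ gives

$$
\lambda\big[\theta_k\gamma_k+\log(1-\theta_k)\big]\ge q_k\log\gamma_k-\lambda\Upsilon(q_k/\lambda).
$$

Add (12) to $\lambda$ times (13), and substitute $\log\gamma_k=\log|G_k|^2-\log g_k$. Since $\beta_k=O(L)$, (11) bounds the terms containing $\log|G_k|$ below by $-o(1)$. The definition of $\Phi$ leaves

$$
\mathbb E[\mathsf I+\lambda\mathsf D]\ge\frac m2\sum_k\big\langle\Phi_{\underline\rho_k}(q_k)-\lambda\Upsilon(q_k/\lambda)\big\rangle-o(1).
$$

The right side no longer depends on the attack.

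We have $q_k=\beta_k/(1+x^2)$ with $x=2\sqrt r\sin(\omega/2)/(1-r)$. On $|\omega|\le\sqrt h$,

$$
\frac{m}{4\pi}\,d\omega=(1+o(1))\frac L{8\pi}\,dx .
$$

Outside this range both integrands are $O(q_k^{3/4})$. The omitted parts, on the circle and on the line, contribute $O(L\beta_k^{3/4}h^{1/4})=o(L)$. Part 1 of Lemma 3 completes the proof. ∎

### 4.4. Main Results

The first theorem determines the optimal value of the cost function of [4] and of its weighted version [3].

**Theorem 1.** *In the model of Section 2, for every fixed $\lambda>0$, as $L\to\infty$,*

$$
\mathsf F_\lambda^\star=(1+o(1))\,L\,\max_{\Sigma\in\mathcal C}\sum_kF_\lambda(\rho_k).
$$

*If $\lambda=1$ and all $\mu_i\ge3+2\sqrt3$, the sum equals $\frac12\sum_{i\le j}r_i^2r_j^2$.*

*Proof.* Interior points of $\mathcal C$ with simple eigenvalues are dense in $\mathcal C$. The lower bound follows from Lemma 5 on small balls near a maximizer.

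For the upper bound, fix $\eta>0$ and $\Sigma'\in\mathcal C$, with correlations $\rho_k$ and roots $\beta_k$. Apply Lemma 2 to $g_{\beta_k}(2\omega/h)$. Under $x=2\omega/h$, the measure $P_{e^{-h/2}}\,d\omega/2\pi$ tends to $dx/(\pi(1+x^2))$ as $h\to0$, and is dominated by a multiple of it. For small $h$ we thus obtain filters for which

$$
h^{-1}\mathcal I_{\rho_k}(T_k)\quad\text{and}\quad T_k(e^{-h/2})^{-1}-1
$$

are as close as desired to $J(\beta_k)$ and $\kappa(\beta_k)$.

Keep this design fixed and let $L\to\infty$. For $j>\deg T_k$, we have $u_j/s_j=T_k(e^{-h/2})+o(1)$ uniformly. Summing the geometric series in $\tau_j$ gives $\mathcal E_k=O(1)$ and

$$
\frac{\mathcal D_k}L\to\frac{e^h-1}{2h}\big(T_k(e^{-h/2})^{-1}-1\big)^2 .
$$

By continuity in $\hat\rho_k$, the design can be chosen so that, for large $L$,

$$
\sum_k\big(m\,\mathcal I_{\hat\rho_k}(T_k)+\lambda\mathcal D_k\big)\le L\Big(\sum_kF_\lambda(\rho_k)+\eta\Big)
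$$

whenever $\hat\Sigma$ lies in a fixed neighborhood of $\Sigma'$. Finitely many such neighborhoods cover $\mathcal C$. Select the design accordingly, apply Lemma 4, and let $\eta\to0$.

Finally, $\mu_i\ge3+2\sqrt3$ for all $i$ implies $\rho_k^2\ge3/4$, so Lemma 3 gives the closed form. ∎

The attack in Theorem 1 lets the divergence grow without bound. The second theorem treats attacks that keep it bounded for their entire duration.

**Theorem 2.** *In the model of Section 2, let $\Lambda^\star=\max_{\mathcal C}\Lambda$. For every fixed $\delta>0$, as $n/(K+1)\to\infty$,*

$$
\boxed{\ \mathsf I^\star_\delta=\frac{1+o(1)}{\pi^2\sqrt{2\delta}}\Big(\Lambda^\star\log\frac n{K+1}\Big)^{3/2}.\ }
$$

*Proof.* Take a ball as in Lemma 5, and let

$$
\underline\Lambda=\sum_k\arcsin^{4/3}\underline\rho_k,\qquad
\lambda=\frac1{\pi^2}\Big(\frac{\underline\Lambda L}{2\delta}\Big)^{3/2}.
$$

By Lemmas 3 and 5, every attack with $\sup\mathsf D\le\delta$ satisfies

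$$
\sup\mathsf I\ge(1-o(1))\,\tfrac32\pi^{-4/3}\lambda^{1/3}\underline\Lambda L-\lambda\delta
=(1-o(1))\frac{(\underline\Lambda L)^{3/2}}{\pi^2\sqrt{2\delta}} .
$$

The ball can be chosen with $\underline\Lambda$ arbitrarily close to $\Lambda^\star$.

For the upper bound, fix $\eta\in(0,1)$ and $\Sigma'\in\mathcal C$, and write $\Lambda=\Lambda(\Sigma')$. For mode $k$, apply the second part of Lemma 2 to $g_\infty(\omega/a_k)$, with $\rho=\rho_k$ and $a_k=a\alpha_k^{1/3}$. By (7), as $a\to0$ the filters can be chosen with

$$
T_k(1)=1,\qquad \mathcal I_{\rho_k}(T_k)\sim\frac{a_k\alpha_k}\pi,\qquad T_k'(1)\sim\frac{2\alpha_k}{\pi a_k}.
$$

Fix $a$ and the filters, independently of $L$, so that

$$
\sum_k\mathcal I_{\rho_k}(T_k)<(1+\eta)\frac{a\Lambda}\pi,\qquad
\sum_kT_k'(1)^2<(1+\eta)\frac{4\Lambda}{\pi^2a^2}. \tag{14}
$$

Complete the design with $h=(1-\eta)\pi a\sqrt{2\delta/(\Lambda L)}$.

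The first $\deg T_k$ blocks contribute $O(h)$ to $\mathcal D_k$ and to $\mathcal E_k$. For the remaining blocks,

$$
\frac{u_j}{s_j}=1-\frac h2T_k'(1)+O(h^2),\qquad \tau_j=(1+O(h))\,b_0e^{h(j-1)} .
$$

It follows that $\mathcal E_k=O(h)$ and

$$
\sum_k\mathcal D_k=\frac{Lh^2}8\sum_kT_k'(1)^2+o(1)\le(1+\eta)(1-\eta)^2\delta+o(1).
$$

For $\hat\Sigma$ in a fixed neighborhood of $\Sigma'$, (14) also gives

$$
m\sum_k\mathcal I_{\hat\rho_k}(T_k)\le(1+o(1))\,\frac{1+\eta}{1-\eta}\,\frac{(\Lambda L)^{3/2}}{\pi^2\sqrt{2\delta}} .
$$

Cover $\mathcal C$ by finitely many such neighborhoods and apply Lemma 4. Since $(1+\eta)(1-\eta)^2<1$, we have $\sup\mathsf D\le\delta$ for large $L$. Letting $\eta\to0$ completes the proof. ∎

Inverting Theorem 2 gives the learning requirement. As the information budget $\iota$ grows, the longest attack that satisfies $\mathsf I\le\iota$ and $\mathsf D\le\delta$ on $\mathcal C$ has duration

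$$
n=(K+1)\exp\Big[(1+o(1))\frac{(2\pi^4\delta\,\iota^2)^{1/3}}{\Lambda^\star}\Big].
$$

The condition $\delta>0$ is essential. Suppose that $K=0$ and $\mathsf D=0$ on $\mathcal C$, and use the coordinates of Section 2.3. For every $t$, the sample covariance of the first $t$ outputs has the same law as that of the first $t$ measurements. By uniqueness of the minimum variance unbiased estimator, the two are equal. Hence $Y_{A,t}=\pm Y_t$, and $\mathsf I\ge nI(X_1;Y_1Y_1^{\mathsf T})$ grows linearly.

## 5. Non-Gaussian States

The order $(\log n)^{3/2}$ remains achievable for arbitrary state distributions and nonlinear measurement functions when the sensors have finite resolution. We prove only an upper bound in this setting.

**Theorem 3.** *Let $(X_t,Y_t)$ be independent and identically distributed with unknown law, with $Y_t$ in a finite set $\mathcal Y$. Suppose that the singular values $\rho_k$ of $f\mapsto\mathbb E[f(Y)\mid X]$ on mean-zero functions are less than $1$. For fixed $\delta>0$ and large $n$, a causal attack that depends only on $|\mathcal Y|$, $n$ and $\delta$ achieves $\mathsf D\le\delta$ and*

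$$
\mathsf I\le8\sqrt{|\mathcal Y|/\delta}\;(\log n)^{3/2}\sum_k\log\frac1{1-\rho_k^2}+O(\log n).
$$

*Proof.* Let $h=\sqrt{\delta/(16|\mathcal Y|\log n)}$. Use blocks of lengths $b_0=\lceil h^{-2}\rceil$ and $b_j=\lceil h^{-1}(1+h)^{j-1}\rceil$. At most $2h^{-1}\log n$ blocks are needed.

Forward block 0, and fill block 1 with draws from its empirical law. For $j\ge2$, take the true measurements of block $j-1$. Add $k_j=b_j-b_{j-1}$ draws from the empirical law $\hat p$ of the true blocks $0,\dots,j-2$. Report these $b_j$ values in uniformly random order, as in [12].

Condition on blocks $0,\dots,j-2$, and write $\chi^2=\chi^2(\hat p\|P_Y)$. The likelihood ratio of output block $j$ has second moment $\mathbb E(1+\chi^2)^{U}$, where $U$ is the overlap of two independent uniform $k_j$-subsets of $b_j$ positions. Convex functions of a hypergeometric variable have no larger mean than under the corresponding binomial law [16]. The moment is therefore at most $(1+k_j\chi^2/b_j)^{k_j}$, and the divergence is at most $k_j^2\chi^2/b_j$.

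The law $\hat p$ uses $t\ge h^{-2}(1+h)^{j-2}$ samples, so $\mathbb E\chi^2\le|\mathcal Y|/t$. Also $k_j\le2(1+h)^{j-2}$. Each block $j\ge2$ thus contributes at most $4|\mathcal Y|h^3$, and block 1 contributes at most $2|\mathcal Y|h$. The total is at most $\delta/2+o(1)$.

Block 0 reveals $O(\log n)$ nats. Every other block enters only through its empirical law. For a block of length $b$, Jensen's inequality bounds the information in that law by the logarithm of the squared Hilbert-Schmidt norm of the conditional expectation on symmetric functions. That squared norm is

$$
\sum_{i_1+i_2+\dots\le b}\ \prod_k\rho_k^{2i_k}\le\prod_k(1-\rho_k^2)^{-1},
$$

a bound of the type used for permutation mixtures in [17]. Summing over the blocks completes the proof. ∎

## 6. Numerical Results

Suppose that the least favorable covariance has equal eigenvalues $\mu_i=\mu$. Then $\rho_k=\rho=\mu/(1+\mu)$, and Theorem 2 reads

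$$
\mathsf I_\delta^\star\sim\frac{\arcsin^2\rho}{\pi^2\sqrt2}\cdot\frac{(dL)^{3/2}}{\sqrt\delta}.
$$

The first factor takes the following values.

| SNR $\mu$ | 0 dB | 10 dB | 20 dB | $\mu\to\infty$ |
|---|---|---|---|---|
| $\arcsin^2\rho/(\pi^2\sqrt2)$ | 0.020 | 0.093 | 0.146 | 0.177 |

Above about 8.1 dB, Theorem 1 gives $\mathsf F_1^\star\sim\frac12d\rho^2L$. Both constants remain bounded as the sensor noise vanishes, whereas the information per unattacked measurement diverges. These are leading-order values for fixed dimension. The proofs do not optimize the horizon at which they become accurate.
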